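\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{From Drift to Sample Complexity:\\ A Short Proof of Learning-Rate Phase Transitions in SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsiolis, Mousavi-Hosseini and Erdogdu give a formula, in terms of the learning rates, for the number of samples that a generic online gradient algorithm needs to weakly recover a Gaussian single-index model. We derive both their upper and their lower bound from one comparison with a geometric sequence. The argument uses two moments of a single step and Markov's inequality, and it treats all Hermite degrees at once. The printed theorem needs two corrections, and we give a counterexample for each. Its sign condition must control the drift along the whole trajectory, as the original proof takes for granted. Also, a maximum and a minimum in its rate must be exchanged. We prove the corrected theorem on the full range of learning rates and determine exactly when its rate agrees with the printed one. When it does not, the algorithm is faster than claimed.
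\end{abstract}

\section{Introduction}

The time that online SGD takes to find the hidden direction of a Gaussian single-index model is governed by the \emph{information exponent} of the link function \cite{BGJ21}. Updates that are nonlinear in the label, such as those produced by reusing a sample, can be much faster \cite{ADK24,LOSW24}. For them the relevant parameter is the \emph{generative exponent} \cite{DPLB24}.

Tsiolis, Mousavi-Hosseini and Erdogdu \cite{TME25} connect the two regimes. They let the Hermite coefficients of the update depend on a learning rate, and their main theorem gives matching bounds on the recovery time in terms of these coefficients. Its proof unrolls the dynamics, controls the noise with Doob's inequality, and solves a separate recurrence for each degree. Degree one is summed directly, degree two needs Gr\"onwall's inequality, and higher degrees need upper and lower Bihari--LaSalle inequalities.

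\subsection{Our Contributions}

Since the theorem is stated up to logarithmic factors, it is natural to ask:
\begin{center}
\emph{Is it necessary to solve any nonlinear recurrence?}
\end{center}
It is not. The alignment with the hidden direction doubles only $O(\log d)$ times, so only its slowest doubling matters, and a geometric sequence measures that doubling from both sides.

\begin{itemize}
\item Section~\ref{sec:proof} contains a complete proof built from two short lemmas. The first computes the moments of one step. The second is the comparison, which gives the upper bound with one choice of sign and the lower bound with the other. No maximal, Gr\"onwall or Bihari--LaSalle inequality is used, and there are no cases according to degree.

\item Read literally, the theorem of \cite{TME25} is false in both directions (Sections~\ref{sec:alt} and~\ref{sec:stall}), so what we prove is a corrected statement, Theorem~\ref{thm:main}. It keeps their model, their class of polynomial updates, their range of learning rates and their dependence on the failure probability. The upper bound assumes that negative coefficients do not cancel the positive ones, which is what their proof uses. The lower bound needs no such assumption. Corollary~\ref{cor:source} recovers the printed formula and says exactly when it is sharp.
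\end{itemize}

Sections~\ref{sec:setup} and~\ref{sec:main} give the setting and the statements. Section~\ref{sec:examples} gives examples, and the proof does not depend on it.

\paragraph{Notation.} The dimension $d$ is always sufficiently large. As in \cite{TME25}, the symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\tilde\Theta$ hide polylogarithmic factors in $d$, so $c\gtrsim1$ means $c\ge 1/\mathrm{polylog}\,d$. The hidden factors in our bounds do not depend on the step size $\gamma$ or the failure probability $\delta$. We write $x_+=x\vee0$ and $\|X\|_2=(\E X^2)^{1/2}$. The probabilist's Hermite polynomials are $\He_k$, and $u_k(g)=\E[g(z)\He_k(z)]$ for $z\sim\mathcal N(0,1)$.

\subsection{Related Work}

\paragraph{Online SGD for Single-Index Models.} The decomposition of a step into drift, noise and normalization error comes from \cite{BGJ21} and is the basis of \cite{LOSW24,TME25}. Lemma~\ref{lem:step} is a compact form of this standard calculation. Rajaraman and Han \cite{RH26} bound the burn-in time of an interactive variant by an integral over all scales of the alignment, and Barzilai and Shamir \cite{BS26} prove lower bounds without the spherical constraint. The benefit of a first Hermite coefficient created by a perturbation is studied in \cite{CMM25}.

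\paragraph{Comparison Arguments.} The closest work in method is that of Ren and Lee \cite[Section~4.1]{RL24}, who streamline \cite{BGJ21} into one lemma for linear growth and another for polynomial growth. We take from them the idea of dividing the process by $(1+\alpha)^t$. They unroll the recurrence, apply a Doob or Freedman inequality, and separately require high-probability bounds on the error terms. We track only the squared distance by which the process is on the wrong side of the geometric sequence. The normalization error then enters only through its moments, and one lemma suffices. Bounding an exit probability by a stopped Lyapunov function is classical \cite{Kus67}, and the squared distance to a half-line is the potential familiar from Blackwell's approachability theorem \cite{Bla56}.

\section{Problem Setup}\label{sec:setup}

Samples are independent copies of $(x,y)$, where
\[
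y=\sigma_*(\ev{x,\theta_*})+\zeta,\qquad x\sim\mathcal N(0,I_d),\qquad \theta_*\in\mathbb S^{d-1}.
\]
The noise $\zeta$ is symmetric, independent of $x$, and sub-Weibull with $O(1)$ parameters. The proof uses only that each of its moments is $O(1)$.

The \emph{alignment} of an iterate $w_t\in\mathbb S^{d-1}$ is $\kappa_t=\ev{\theta_*,w_t}$. We start from a given $w_0$ with $\kappa_0\asymp d^{-1/2}$, and \emph{weak recovery} means reaching $\kappa_t\gtrsim1$. The information exponent of a function $g$ is $\min\{k\ge1:u_k(g)\neq0\}$. We denote that of $\sigma_*^k$ by $p_k$ and put $p=p_1$.

\section{Sample Complexity of a Generic Online Algorithm}\label{sec:main}

Each iteration draws a fresh sample and sets
\begin{equation}\label{eq:update}
w_{t+1}=\frac{w_t+\gamma G_t}{\|w_t+\gamma G_t\|},\qquad
G_t=\psi_\eta(y,\ev{x,w_t})\,(I_d-w_tw_t^\top)x .
\end{equation}
The oracle $\psi_\eta$ may depend on $d$, typically through a second learning rate $\eta$.

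\begin{assumption}\label{as:growth}
We have $|\sigma_*(z)|\le K_1(1+|z|)^{K_2}$ for constants $K_1,K_2$. The oracle is a polynomial with $O(1)$ coefficients, of degree less than a constant $r$ in each variable.
\end{assumption}

This is the first assumption of \cite{TME25}, with $r$ increased by one so that the following list omits no nonzero coefficient. For independent standard Gaussians $a,a'$, define
\[
\mu_i=\E\big[\psi_\eta(\sigma_*(a)+\zeta,a')\He_i(a)\He_{i-1}(a')\big]\quad(1\le i\le r),
\qquad h(\kappa)=\sum_{i=1}^r\frac{\mu_i\kappa^{i-1}}{(i-1)!}.
\]
We will see that $h$ drives the alignment. We assume throughout that some $\mu_i$ is positive, and set
\[
M(m)=\max_i\mu_im^{i-2},\qquad
\lambda=\max_i\mu_i\,d^{-(\frac{i-2}{2}\vee0)},\qquad
\rho=\min_{d^{-1/2}\le m\le1}M(m).
\]
Over the positive coefficients and $m\in[d^{-1/2},1]$, the number $\lambda$ is the max--min of $\mu_im^{i-2}$, and $\rho$ is its min--max. Hence $0<\lambda\le\rho\le M(1)=O(1)$.

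The main theorem of \cite{TME25} asserts that, for some $C\gtrsim1$ and all $\gamma\le C\delta\lambda/d$,
\begin{equation}\label{eq:printed}
T=\min_{i:\,\mu_i>0}\tilde\Theta\big(\gamma^{-1}\mu_i^{-1}d^{\frac{i-2}{2}\vee0}\big)=\tilde\Theta\Big(\frac1{\gamma\lambda}\Big)
\end{equation}
iterations are necessary and sufficient for weak recovery with probability $1-\delta$. Its \emph{printed sign condition} is that $\mu_i>0$ for every $i$ maximizing $|\mu_i|d^{-(\frac{i-2}{2}\vee0)}$. The proof uses this condition to discard the negative terms of the drift along the whole trajectory \cite[Appendix~B.4]{TME25}. That inference is not valid (Section~\ref{sec:stall}), so we assume its conclusion.

\begin{assumption}\label{as:sign}
There is $c\in(0,\frac12]$ with $c\gtrsim1$ such that $h(\kappa)\gtrsim\max_i\mu_i\kappa^{i-1}$ uniformly for $\kappa\in[\kappa_0/2,c]$.
\end{assumption}

This holds if no $\mu_i$ is negative. It also holds, with $c$ small enough, if each negative $\mu_j$ satisfies $|\mu_j|\lesssim\mu_i$ for some $i<j$.

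\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:growth} hold, let $\kappa_0\asymp d^{-1/2}$, and fix $c\in(0,\frac12]$ with $c\gtrsim1$. There is $C\gtrsim1$ such that, for every $\delta\in(0,1)$ and $0<\gamma\le C\delta\rho/d$, the following hold with deterministic times $T_\pm=\tilde\Theta(1/(\gamma\rho))$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:sign} holds with this $c$, then $\Prob(\kappa_{T_+}\ge c/8)\ge1-\delta$.
\item[(b)] Whatever the signs of the other coefficients, $\Prob(\kappa_t<c/8\text{ for all }t\le T_-)\ge1-\delta$.
\end{enumerate}
\end{theorem}

If $\mu_1\le0$, every positive term of $M$ is smallest at $m=d^{-1/2}$. Then $\rho=\lambda$, and the conclusion is exactly \eqref{eq:printed}. In general (Appendix~\ref{app:rho}),
\begin{equation}\label{eq:rho}
\rho=\lambda\vee\max_{3\le i\le r}\big((\mu_1)_+^{\,i-2}(\mu_i)_+\big)^{1/(i-1)}.
\end{equation}

\begin{corollary}[The formula of \cite{TME25}]\label{cor:source}
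Let Assumptions~\ref{as:growth} and~\ref{as:sign} hold, let $\kappa_0\asymp d^{-1/2}$, and let $\gamma\le C\delta\lambda/d$. With probability at least $1-\delta$, weak recovery occurs within the number of iterations in \eqref{eq:printed}. That number is also necessary if and only if
\begin{equation}\label{eq:nogap}
(\mu_1)_+^{\,i-2}(\mu_i)_+\lesssim\lambda^{i-1}\qquad\text{for all }i\ge3.
\end{equation}
In particular, it is necessary when $\mu_1\le0$, and when $\mu_1\vee\mu_2\gtrsim1$.
\end{corollary}

\begin{proof}
Since $\lambda\le\rho$, Theorem~\ref{thm:main} applies and $T_+\lesssim1/(\gamma\lambda)$. Its two parts together show that \eqref{eq:printed} is necessary exactly when $\rho\lesssim\lambda$. By \eqref{eq:rho}, this is \eqref{eq:nogap}.
\end{proof}

\begin{remark}[On the Scope of the Corrections]\label{rem:scope}
When the $\mu_i$ do not depend on $d$, Corollary~\ref{cor:source} covers every case in which the printed theorem is true (Appendix~\ref{app:fixed}). For arbitrary coefficients, the sufficiency of \eqref{eq:printed} needs less than Assumption~\ref{as:sign}: by Proposition~\ref{prop:upper}, it is enough that $h(\kappa)\gtrsim\lambda\kappa$ on $[\kappa_0/2,c]$. Its necessity needs only Assumption~\ref{as:growth} and \eqref{eq:nogap}.
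\end{remark}

\section{Examples}\label{sec:examples}

For $\delta\gtrsim1$, the largest step size in Theorem~\ref{thm:main} is $\gamma\asymp\rho/d$, which gives $T=\tilde\Theta(d/\rho^2)$. We make this choice unless we say otherwise.

The oracles in \cite{TME25} have the form $\sum_k\varepsilon_k\psi_k$, with fixed polynomials $\psi_k$ and weights that we take in $(0,1]$. Fix the link and the noise. Suppose that the first nonzero coefficient $\mu_i$ of each $\psi_k$ is positive, and call its index $q_k$. For a small constant $c$, both $h(\kappa)$ and $\kappa M(\kappa)$ are then of order $\sum_k\varepsilon_k\kappa^{q_k-1}$ on $(0,c]$. So Assumption~\ref{as:sign} holds, and
\begin{equation}\label{eq:mix}
\rho\asymp\min_{d^{-1/2}\le m\le1}\ \sum_k\varepsilon_km^{q_k-2}.
\end{equation}
We assume this positivity in the next three subsections, where $\sigma$ is a fixed polynomial activation.

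\subsection{Online SGD}

For $\psi(y,z)=y\sigma'(z)$ with $u_p(\sigma_*)u_p(\sigma)>0$, there is a single term, with $q_1=p$. We obtain $T=\tilde\Theta(d^{(p-1)\vee1})$, the rate of \cite{BGJ21}.

\subsection{Batch Reuse SGD}

In \cite{TME25}, batch reuse is modelled by the polynomial oracle with $\varepsilon_k=(\eta d)^{k-1}$ and $\psi_k(y,z)=y^k\sigma^{(k)}(z)\sigma'(z)^{k-1}/(k-1)!$. For this oracle, if $q_k=p_k\ge2$ for every $k$, then \eqref{eq:mix} gives their rate $T=\min_k\tilde\Theta((\eta d)^{-2(k-1)}d^{p_k-1})$.

\subsection{Alternating SGD}\label{sec:alt}

Here $\psi_\eta(y,z)=y\sigma'(z)+\eta y^2\sigma(z)\sigma'(z)$. Suppose that $q_1=p$ and $q_2=p_2<p$. Then \eqref{eq:mix} gives
\[
T=\begin{cases}
\tilde\Theta\big(d^{p-1}\wedge\eta^{-2}d^{p_2-1}\big),&p_2\ge2,\\[2pt]
\tilde\Theta\big(d^{p-1}\wedge\eta^{-2(p-2)/(p-1)}d\big),&p_2=1.
\end{cases}
\]
The first line is the phase transition found in \cite{TME25}. The second improves on their rate $d^{p-1}\wedge\eta^{-2}d$. The degree-one term only has to carry the alignment to $\eta^{1/(p-1)}$, after which the degree-$p$ term takes over.

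\paragraph{A counterexample to the printed lower bound.} Take $\sigma_*=\sigma=\He_3+\He_4$, no noise, and $\eta=d^{-1/2}$. Products of Hermite polynomials have nonnegative Hermite coefficients, so all $\mu_i\ge0$ and the printed sign condition holds. We have
\[
\mu_1=\eta\,u_1(\sigma_*^2)u_0(\sigma\sigma')=48\cdot24\,\eta,\qquad \mu_2=O(\eta),\qquad \mu_3=36+O(\eta).
\]
Thus $\lambda\asymp d^{-1/2}$ and $\rho\asymp d^{-1/4}$. At an admissible step size $\gamma\asymp d^{-3/2}$, formula \eqref{eq:printed} says that $\tilde\Theta(d^2)$ iterations are necessary. By Theorem~\ref{thm:main}(a), $\tilde\Theta(d^{7/4})$ suffice.

\subsection{An Oracle That Stalls}\label{sec:stall}

Take $\sigma_*=\He_2+\He_3$, no noise, $\kappa_0=d^{-1/2}$, and
\[
\psi_\eta(y,z)=y\big(\tfrac{\eta}{2}z-\tfrac16\He_2(z)\big),\qquad\eta=d^{-1/4}.
\]
Then $(\mu_1,\mu_2,\mu_3)=(0,\eta,-2)$. The printed sign condition holds because $\eta>2d^{-1/2}$, so \eqref{eq:printed} promises recovery in $\tilde\Theta(d^{1/4}/\gamma)$ iterations. However, $h(\kappa)=\eta\kappa-\kappa^2$ is negative for $\kappa>\eta$. Appendix~\ref{app:stall} shows that, whenever $\gamma$ is at most a small constant times $\lambda/d$, the alignment stays below $12d^{-1/4}$ for $d^{1/2}/(2\gamma)$ iterations with probability $1-o(1)$. The printed upper bound therefore fails.

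\section{Proof of Main Result}\label{sec:proof}

\subsection{One-Step Dynamics}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:growth} there is a constant $K\ge1$ with the following property. If $\gamma\le1/d$ and one step of \eqref{eq:update} is taken from a point $w$ of alignment $\kappa$, then the new alignment $\kappa'$ satisfies
\[
\|\kappa'-\kappa\|_2\le K\gamma,\qquad
\big|\E\kappa'-\kappa-\gamma(1-\kappa^2)h(\kappa)\big|\le K\gamma^2d\,(|\kappa|+\gamma).
\]
\end{lemma}

\begin{proof}
Put $a=\ev{x,\theta_*}$, $z=\ev{x,w}$ and $g=\ev{\theta_*,G}=\psi_\eta(y,z)(a-\kappa z)$. Since $G\perp w$ and $0\le1-(1+u)^{-1/2}\le u/2$ for $u\ge0$,
\[
\kappa'=\frac{\kappa+\gamma g}{\sqrt{1+\gamma^2\|G\|^2}}=\kappa+\gamma g+R,
\qquad |R|\le\tfrac12\gamma^2\|G\|^2(|\kappa|+\gamma|g|).
\]
Each moment of $\psi_\eta(y,z)$, $a-\kappa z$ and $\|x\|^2/d$ is $O(1)$, uniformly in $w$. H\"older's inequality gives $\|g\|_2=O(1)$ and $\|R\|_2=O(\gamma^2d(|\kappa|+\gamma))=O(\gamma)$. It remains to show that $\E g=(1-\kappa^2)h(\kappa)$.

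Write $\E_\zeta\psi_\eta(\sigma_*(a)+\zeta,z)=\sum_{j<r}\phi_j(a)\He_j(z)$. By orthogonality, $\mu_{j+1}=j!\,\E[\phi_j(a)\He_{j+1}(a)]$. The standard Gaussians $a,z$ have correlation $\kappa$, so $\E[\He_j(z)\mid a]=\kappa^j\He_j(a)$ \cite[Chapter~11]{OD14}. With the recurrence $z\He_j(z)=\He_{j+1}(z)+j\He_{j-1}(z)$, this yields
\begin{align*}
\E[(a-\kappa z)\He_j(z)\mid a]
&=\kappa^j\big(a\He_j(a)-j\He_{j-1}(a)\big)-\kappa^{j+2}\He_{j+1}(a)\\
&=(1-\kappa^2)\kappa^j\He_{j+1}(a).
\end{align*}
Multiply by $\phi_j(a)$, take expectations, and sum over $j$.
\end{proof}

\subsection{Comparison with a Geometric Sequence}

Write $\E_t$ for expectation given the history up to time $t$. With $s=1$ the next lemma keeps the process above $b_t/2$, and with $s=-1$ it keeps the process below $3b_t/2$.

\begin{lemma}\label{lem:compare}
Let $(\kappa_t)$ be an adapted process with $\kappa_0$ deterministic and $\E_t(\kappa_{t+1}-\kappa_t)^2\le v^2$. Let $b_t=b_0(1+\alpha)^t$, where $b_0>0$ and $0<\alpha\le1$. Fix an integer $T\ge0$ and a sign $s\in\{1,-1\}$. Suppose that $s(\kappa_0-b_0)\ge0$ and that
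\begin{equation}\label{eq:drift}
s\big(\E_t\kappa_{t+1}-(1+\alpha)\kappa_t\big)\ge0\qquad\text{whenever }\kappa_t\in[b_0/2,\,2b_T].
\end{equation}
Then
\[
\Prob\big(s(b_t-\kappa_t)\ge b_t/2\text{ for some }t\le T\big)\le\frac{4v^2}{\alpha b_0^2}.
\]
\end{lemma}

\begin{proof}
We may assume $v\le b_0/2$, since otherwise the bound exceeds one. Let $X_t=s(1-\kappa_t/b_t)$, and let $\tau$ be the first time that $X_t\ge\frac12$. We claim that
\[
\E_tX_{t+1}\le(X_t)_+\qquad\text{for }t<\tau\wedge T.
\]
If $\kappa_t\in[b_0/2,2b_T]$, this follows on dividing \eqref{eq:drift} by $b_{t+1}$. Otherwise, $X_t<\frac12$ leaves two possibilities. Either $s=1$ and $\kappa_t>2b_T$, so that $\E_t\kappa_{t+1}\ge2b_T-v\ge b_{t+1}$. Or $s=-1$ and $\kappa_t<b_0/2$, so that $\E_t\kappa_{t+1}\le b_0/2+v\le b_{t+1}$. In both cases $\E_tX_{t+1}\le0$.

Every square-integrable $Y$ satisfies
\[
\E[(Y_+)^2]\le(\E Y)_+^2+\operatorname{Var}Y.
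\]
Indeed, use $Y_+\le|Y|$ if $\E Y\ge0$, and $Y_+\le|Y-\E Y|$ if not. Hence $\E_t[(X_{t+1})_+^2]\le(X_t)_+^2+v^2/b_{t+1}^2$ for $t<\tau\wedge T$. Since $X_0\le0$, Markov's inequality and summation give
\[
\tfrac14\Prob(\tau\le T)\le\E\big[(X_{\tau\wedge T})_+^2\big]\le\sum_{t\ge1}\frac{v^2}{b_t^2}\le\frac{v^2}{\alpha b_0^2}.\qedhere
\]
\end{proof}

\subsection{Sample Complexity Upper and Lower Bounds}

Let Assumption~\ref{as:growth} hold. Fix $\kappa_0>0$, $\delta\in(0,1)$ and a rate $\beta>0$, and suppose that
\begin{equation}\label{eq:gamma}
\gamma\le\frac{\delta\beta\,(\kappa_0^2\wedge d^{-1})}{16K^2(1\vee\beta)^2}.
\end{equation}
Then $\gamma\le1/d$, $\gamma\le\kappa_0/2$, $\gamma\beta\le1/16$ and $K\gamma d\le\beta/16$. By Lemma~\ref{lem:step}, we may take $v=K\gamma$ in Lemma~\ref{lem:compare}, and
\begin{equation}\label{eq:mean}
\big|\E_t\kappa_{t+1}-\kappa_t-\gamma(1-\kappa_t^2)h(\kappa_t)\big|\le\tfrac18\gamma\beta\kappa_t
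\qquad\text{whenever }\kappa_t\ge\kappa_0/2.
\end{equation}
Both applications below have $\alpha\ge\gamma\beta/2$ and $b_0\ge\kappa_0$. In each, the failure probability is therefore at most $8K^2\gamma/(\beta\kappa_0^2)\le\delta$.

\begin{proposition}[Upper Bound]\label{prop:upper}
Assume \eqref{eq:gamma}. Let $2\kappa_0\le c\le\frac12$, and suppose that $h(\kappa)\ge\beta\kappa$ on $[\kappa_0/2,c]$. Then $\kappa_T\ge c/8$ with probability at least $1-\delta$, where
\[
T=\Big\lfloor\frac{\log(c/(2\kappa_0))}{\log(1+\gamma\beta/2)}\Big\rfloor.
\]
\end{proposition}

\begin{proof}
Take $s=1$, $b_0=\kappa_0$ and $\alpha=\gamma\beta/2$, so that $c/4\le b_T\le c/2$. Condition \eqref{eq:drift} follows from \eqref{eq:mean}, because $\frac34-\frac18\ge\frac12$. Lemma~\ref{lem:compare} gives $\kappa_T>b_T/2\ge c/8$.
\end{proof}

\begin{proposition}[Lower Bound]\label{prop:lower}
Assume \eqref{eq:gamma}. Let $m\ge\kappa_0$, and suppose that $h(\kappa)\le\beta\kappa$ on $[m/2,4m]$. Then, with probability at least $1-\delta$, we have $\kappa_t<3m$ for all $t\le T=\lfloor1/(4\gamma\beta)\rfloor$.
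\end{proposition}

\begin{proof}
Take $s=-1$, $b_0=m$ and $\alpha=2\gamma\beta$, so that $b_T\le e^{1/2}m\le2m$. Condition \eqref{eq:drift} follows from \eqref{eq:mean}, because $1+\frac18\le2$. Lemma~\ref{lem:compare} gives $\kappa_t<3b_t/2\le3m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $M$ is a maximum of positive monomials of bounded degree, $m\asymp m'$ implies $M(m)\asymp M(m')$.

(a) Each $\kappa\in[\kappa_0/2,c]$ satisfies $\kappa\asymp\kappa\vee d^{-1/2}$, so Assumption~\ref{as:sign} gives $h(\kappa)\gtrsim\kappa M(\kappa)\gtrsim\rho\kappa$. Apply Proposition~\ref{prop:upper} with a suitable $\beta\asymp\rho$.

(b) Let $m_*\in[d^{-1/2},1]$ satisfy $M(m_*)=\rho$, and let $m$ be the point of $[\kappa_0,c/24]$ nearest to $m_*$. Then $m\asymp m_*$, so $h(\kappa)\le r\kappa M(\kappa)\lesssim\rho\kappa$ on $[m/2,4m]$. Apply Proposition~\ref{prop:lower} with a suitable $\beta\asymp\rho$.

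In both cases $T=\tilde\Theta(1/(\gamma\rho))$. Since $\rho=O(1)$ and $\kappa_0^2\asymp1/d$, the right side of \eqref{eq:gamma} is at least $C\delta\rho/d$ for some $C\gtrsim1$.
\end{proof}

\section{Conclusion}

Up to logarithmic factors, the recovery time of \eqref{eq:update} is the time of its slowest doubling, and one comparison lemma bounds that time from both sides. This yields the phase transitions of \cite{TME25}. It also shows that the slowest doubling can occur at an intermediate scale, which an analysis of each degree separately does not detect. We have not determined the exact complexity when positive and negative terms of the drift nearly cancel. Propositions~\ref{prop:upper} and~\ref{prop:lower} remain valid there, but their bounds need not match.

\appendix

\section{Comparison with the Printed Statement}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

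\subsection{The Formula for $\rho$}\label{app:rho}

Let $\beta>0$. By definition, $\rho\le\beta$ if and only if $\mu_2\le\beta$ and some $m$ satisfies
\[
d^{-1/2}\vee\frac{(\mu_1)_+}{\beta}\ \le\ m\ \le\ 1\wedge\min_{i\ge3,\ \mu_i>0}\Big(\frac{\beta}{\mu_i}\Big)^{1/(i-2)}.
\]
Such an $m$ exists exactly when each lower bound is at most each upper bound. Together with $\mu_2\le\beta$, these inequalities say that $\lambda\le\beta$ and that $(\mu_1)_+^{\,i-2}(\mu_i)_+\le\beta^{i-1}$ for all $i\ge3$. This proves \eqref{eq:rho}.

\subsection{The Oracle That Stalls}\label{app:stall}

In the setting of Section~\ref{sec:stall} we have $\lambda=\eta=d^{-1/4}$. Let $\gamma\le\eta/(4Kd)$. For $\kappa_t\in[2\eta,16\eta]$, Lemma~\ref{lem:step} gives
\[
\E_t\kappa_{t+1}-\kappa_t\le-\tfrac34\gamma\eta\kappa_t+2K\gamma^2d\,\kappa_t\le0.
\]
Apply Lemma~\ref{lem:compare} with $s=-1$, $b_0=4\eta$, $\alpha=\gamma d^{-1/2}$ and $T=\lfloor1/(2\alpha)\rfloor$, so that $b_T\le8\eta$. It shows that $\kappa_t<12\eta$ for all $t\le d^{1/2}/(2\gamma)$, except with probability at most $K^2\gamma d/4\le K\eta/16=o(1)$.

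\subsection{Coefficients Independent of the Dimension}\label{app:fixed}

Suppose that the $\mu_i$ do not depend on $d$ and satisfy the printed sign condition. Let $q$ be the first index with $\mu_q\ne0$.

If $q\ge2$, then $q$ maximizes $|\mu_i|d^{-(\frac{i-2}{2}\vee0)}$, so $\mu_q>0$. Thus $\mu_q>0$ unless $\mu_1<0$. When $\mu_q>0$, Assumption~\ref{as:sign} holds with a small constant $c$. Condition \eqref{eq:nogap} holds too, because $\mu_1$ is zero or a positive constant. Corollary~\ref{cor:source} then gives the printed conclusion.

If $\mu_1<0$, the printed sign condition forces $\mu_2>0$, so \eqref{eq:printed} promises recovery in $\tilde\Theta(1/\gamma)$ iterations. But $h<0$ on $[\kappa_0/2,4\kappa_0]$. Apply Proposition~\ref{prop:lower} with $m=\kappa_0$ and $\beta=1/d$. For all sufficiently small $\gamma$, the alignment stays below $3\kappa_0$ for $d/(4\gamma)$ iterations with probability at least $1-\delta$. The printed conclusion is therefore false in this case.

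\end{document}
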